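# Depth Prevents Forgetting and Enables Out-of-Distribution In-Context Learning in Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that has learned to solve regression tasks in context can fail when its inputs shift, and fine-tuning on the shifted inputs can damage what it learned before. For softmax attention, this forgetting has been analyzed for one layer, one round of fine-tuning, and a restricted family of shifts. We analyze $L$ untied softmax layers whose key–query matrices are trained together by gradient flow on an arbitrary sequence of input distributions. For large $L$, we obtain an explicit formula for the error on every test domain at every time. The formula shows that fine-tuning on any domain raises the error on no domain by more than $O(1/L)$. Depth is necessary for this: at every depth, a polynomially long sequence of domains causes catastrophic forgetting. We then determine how many random domains of $K$ orthonormal features in $\mathbb R^d$ make the model accurate on all such domains. A deep model needs about $d/(K-1)$. A shallow model trained jointly needs exactly $3+2\sqrt2$ times as many. A shallow model fine-tuned sequentially still fails after $\exp(c\sqrt d)$ domains, although one layer can represent a solution.

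## 1 Introduction

Pretrained transformers can solve a new task from the examples in their prompt, an ability called *in-context learning* (ICL) [6]. Linear regression has become the standard setting for studying it [11], and for one-layer models it is now understood how gradient methods produce this ability [14, 22].

The resulting models are sensitive to shifts of the input distribution [4, 22]. Deng, Sow, Lin and Liang [8] computed the out-of-distribution (OOD) error of one softmax layer trained on orthonormal features. They also showed that fine-tuning on a second feature set can raise or lower the error on the first. Their forgetting analysis assumes that each new feature is correlated with only one old feature, and they name this assumption and the single layer as the limitations of the theory. Two questions remain. Does a deep model forget under a general shift? And does training on more domains ever give a model that works under every shift?

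We answer both for the multi-layer version of their model. Our contributions are the following.

1) We give an explicit formula for the OOD error of a deep softmax model throughout training (Theorem 5.1). The features need not be orthogonal, the number of domains is arbitrary, and nothing is assumed about how the domains relate to each other. One consequence is that only a bounded number of domains in any sequence can arrive with large error (Corollary 5.2).

2) We prove that depth prevents forgetting. Up to $O(1/L)$, the error on every domain decreases throughout fine-tuning (Theorem 5.3). Conversely, the depth must grow polynomially with the number of domains when the dimension is unrestricted (Theorem 5.4).

3) We find sharp thresholds for the number of random domains needed for robustness to every orthonormal shift (Theorems 5.5 and 5.6). Under sequential fine-tuning on polynomially many domains, depth of order $\log(1/\eta)$ is necessary and sufficient for worst-case error $\eta$. This separation is caused by training, since one layer can represent any accuracy.

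## 2 Related Work

**In-context learning:** Convergence of training is known for one linear attention layer [22] and for one softmax layer on orthonormal features [14]. Deep linear attention can implement preconditioned gradient descent [1]. Gatmiry et al. [12] express the loss of a looped linear model as the trace of a matrix power and analyze its gradient flow. Our limiting loss is the large-depth form of that trace, and our task prior follows [1, 12, 13]. The multi-layer architecture we use appears in [7, 21] as an implementation of kernel descent. Softmax attention also becomes linear for long Gaussian prompts [5]. In our setting it becomes nearly linear for a different reason: training spreads small scores over many layers.

**OOD generalization of transformers:** Apart from [8], the closest works concern linear attention. Gatmiry et al. [13] show that global minimizers of looped models are robust to shifts, while minimizers of untied models need not be. Bordelon, Letey and Pehlevan [4] solve the training dynamics for a fixed or randomly rotated covariance, including the large-depth limit. For a single domain, our limiting flow reduces to scalar equations like theirs. Neither work treats a sequence of training domains.

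**Forgetting:** Lee, Sohn and Lee [15] study how fine-tuning affects ICL in linear attention, and [16] studies interference within a prompt at fixed weights. In continual learning, fine-tuning has been described by successive projections [9, 10, 19], and adversarial task sequences can cause catastrophic forgetting [9]. We borrow from this literature the use of the distance to a common solution as a potential. Our gap between sequential and joint training is in the spirit of the warm-start gap observed by Ash and Adams [2].

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix. Constants $C,c>0$ may change from line to line, and are absolute unless stated otherwise.

**In-Context Learning:** A *domain* is a matrix $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ with $\|x_i\|\le1$. Columns may repeat. Let $\Sigma=\frac1N\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ have rank $r\ge1$. Put $k=r+1$, and fix $Z\in\mathbb R^{d\times r}$ with $ZZ^\top=\Sigma$.

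A task is a vector $w\sim\mathcal N(0,\Sigma^{+}/k)$, and its labels are $y=X^\top w$. The prompt contains all $N$ labeled inputs, and the query is a uniformly random column of $X$. Thus the prompt represents the input distribution exactly, as in [8]. Our bounds do not depend on $N$.

A domain is *simplicial* if $N=r+1$, and *isotropic* if $\Sigma$ is a multiple of an orthogonal projection. It is *orthonormal* if it consists of $K\ge2$ orthonormal columns. An orthonormal domain is simplicial and isotropic, and the nonzero eigenvalues of its covariance equal $1/K$.

**Multi-Layer Softmax Attention:** Each layer has a residual connection and uses the reparameterization of [8, 14]. Scores depend only on inputs, the fixed value matrix acts only on labels, and the query is masked as a key. Layer $\ell$ has its own key–query matrix $Q_\ell\in\mathbb R^{d\times d}$, and subtracts from each label its attention average:
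$$y^{(\ell)}=T_\ell\,y^{(\ell-1)},\qquad T_\ell=I-P(X^\top Q_\ell X),\qquad y^{(0)}=y.$$
Here $P$ is the row-wise softmax. The label of the query starts at $0$ and is updated in the same way. The prediction is minus its final value.

If the query is $x_i$, it receives the same updates as token $i$, so its error is $y_i^{(L)}$. The loss of $Q=(Q_1,\dots,Q_L)$ is therefore
$$\mathcal L_X(Q)=\frac1{2N}\,\mathbb E\,\|T_L\cdots T_1y\|^2 .$$
Since $T_1\mathbf 1=0$, adding a constant to all labels does not change the error. Hence on an orthonormal domain our prior gives the same loss as $w\sim\mathcal N(0,I)$, and $L=1$ recovers the model of [8].

By default the $Q_\ell$ are unconstrained. We also treat the *symmetric model*, in which each $Q_\ell$ is symmetric and gradients are projected accordingly. All results hold for both models.

## 4 OOD Generalization and Fine-tuning

**Training Loss and Algorithm:** Fix a tolerance $\epsilon\in(0,1/8]$ and put $\rho=\log(1/\epsilon)$. Training starts from $Q=0$ at time $t_0=0$ and visits domains $X_1,\dots,X_M$ in order. Phase $m$ runs the gradient flow
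$$\dot Q_\ell=-\frac1L\,\frac{\partial\mathcal L_{X_m}}{\partial Q_\ell},\qquad \ell=1,\dots,L,$$
from time $t_{m-1}$ until the first time $t_m\ge t_{m-1}$ at which $\mathcal L_{X_m}\le\epsilon$. The factor $1/L$ only fixes the unit of time. There is no replay and no regularization.

**OOD Error and Forgetting:** The OOD error on a test domain $X$ is $\mathcal L_X(Q(t))$. The forgetting of the $m$-th training domain is
$$F_m=\mathcal L_{X_m}(Q(t_M))-\mathcal L_{X_m}(Q(t_m)).$$
For a given $K$, the *worst-case error* $\mathrm{Err}(Q)$ is the supremum of $\mathcal L_U(Q)$ over all orthonormal domains $U\in\mathbb R^{d\times K}$.

On every orthonormal domain, the untrained model has loss $\epsilon_0=\frac{K-1}{2K}$. The choice $Q_\ell=aI$ for all $\ell$ has loss exactly $\epsilon$, where $a>0$ is defined by
$$\epsilon_0\Big(\frac{K}{e^a+K-1}\Big)^{2L}=\epsilon. \tag{1}$$
So a model with $\mathrm{Err}=\epsilon$ exists at every depth.

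## 5 Main Results

We first introduce the two objects that describe a deep model.

**Limiting loss.** For a positive semidefinite matrix $A$, let
$$\Phi_X(A)=\frac1{2k}\operatorname{tr}\exp(-2Z^\top AZ).$$

**Limiting flow.** Let $A(0)=0$. During phase $m$, with $Z$ and $k$ taken from $X_m$, let
$$\dot A=-\nabla\Phi_{X_m}(A)=\frac1k\,Z\,e^{-2Z^\top AZ}\,Z^\top. \tag{2}$$
The switching times are the stopping times $t_m$ of the actual model.

### 5.1 OOD generalization

**Theorem 5.1.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that all nonzero eigenvalues of the training covariances are at least $\sigma$, and that the ranges of these covariances span a space of dimension at most $D$. Put $R=\rho\sqrt D/\sigma$, and let $\Gamma$ be any applicable value among*
$$\Gamma=\begin{cases}\epsilon^{-C_0D/\sigma^2}&\text{always},\\ \rho^{M}&\text{if every training domain is isotropic},\\ 1&\text{in the symmetric model}.\end{cases}$$
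*If $L\ge C_1\Gamma^2R^6/\epsilon$, then every phase terminates and $t_M\le2R^2/\epsilon$. Moreover, for every $t\le t_M$ and every test domain $X$,*
$$\big|\mathcal L_X(Q(t))-\Phi_X(A(t))\big|\le\delta\,\big(\Phi_X(A(t))+\epsilon\big),\qquad \delta=\frac{C_2\Gamma R^4}{\epsilon L}\le\frac14. \tag{3}$$
*If the training and test domains are simplicial, one may delete the factor $1/\epsilon$ from the depth requirement and from $\delta$, and the summand $\epsilon$ from (3).*

We make three remarks.

(1) The value $\Phi_X(A)$ is the error left by running gradient flow on the in-context least-squares problem for unit time, with preconditioner $A$ and a free intercept. The theorem says that the $L$ untied layers learn one common preconditioner. For an isotropic domain with $Z^\top Z=vI$, equation (2) has a closed form: with $B=Z^\top AZ$, the matrix $e^{2B}$ grows at the constant rate $(2v^2/k)I$.

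(2) The setting of [8] has two orthonormal domains, so $\sigma=1/K$ and $D\le2K$. There, depth $CK^9\log^{10}(1/\epsilon)$ suffices for every shift in every dimension. In the symmetric model, a depth polynomial in $d$, $1/\sigma$ and $1/\epsilon$ suffices for any number of general domains.

(3) The proof uses the stopping rule only to ensure that the current loss is at least $\epsilon$ while training runs. It therefore also covers the per-feature stopping rule of [8], with $\epsilon/K$ in place of $\epsilon$.

The formula gives an OOD guarantee for arbitrary sequences of domains.

**Corollary 5.2.** *Under the conditions of Theorem 5.1, the following hold.*

1. *At most $6\rho D/\sigma^2$ of the domains satisfy $\mathcal L_{X_m}(Q(t_{m-1}))>6\epsilon$.*
2. *If the domains are drawn i.i.d. from any distribution for which the conditions hold almost surely, then*
$$\mathbb P\big(\mathcal L_{X_M}(Q(t_{M-1}))>6\epsilon\big)\le\frac{6\rho D}{\sigma^2M}.$$

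### 5.2 Fine-tuning Analysis

The right side of (2) is positive semidefinite for every domain. Hence $A(t)$ increases in the positive semidefinite order, and $\Phi_X(A(t))$ decreases for all $X$ at once. This is the mechanism behind the next theorem.

**Theorem 5.3.** *Under the conditions of Theorem 5.1, every domain $X$ and all times $t\le t'\le t_M$ satisfy*
$$\mathcal L_X(Q(t'))-\mathcal L_X(Q(t))\le3\delta\,\big(\mathcal L_X(Q(t))+\epsilon\big).$$
*In particular, $F_m\le6\delta\epsilon$ for every $m$.*

For one layer, the sign of the forgetting depends on the shift [8]. Theorem 5.3 shows that positive forgetting vanishes as the depth grows, whatever the shift. Next we show that a depth requirement cannot be avoided.

**Theorem 5.4.** *Let $K\ge2$, $L\ge1$, and*
$$M=\Big\lceil32K^2\big(1+6L\log(20L)/\rho\big)^2\Big\rceil .$$
*There are orthonormal domains $X_1,\dots,X_M$ in dimension $(M+1)(K-1)+1$ such that every phase terminates and $\mathcal L_{X_1}(Q(t_M))\ge0.9\,\epsilon_0$.*

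If $L\log(20L)\le\log(1/\epsilon)$, then $O(K^2)$ rounds of fine-tuning undo almost all learning on the source domain. For fixed $K$ and large $M$, withstanding $M$ rounds requires $L\log(20L)\ge c\sqrt M\log(1/\epsilon)/K$. For orthonormal domains in the symmetric model, the necessary and the sufficient depth are thus both polynomial in $M$ and $\log(1/\epsilon)$.

### 5.3 Robustness to Every Shift

We now draw the training domains $U_1,U_2,\dots$ independently and uniformly among orthonormal domains. We fix $K,L,\epsilon$ and let $d\to\infty$. "With high probability" means with probability tending to one.

**Theorem 5.5.** *For sequential fine-tuning, the following hold with high probability.*

1. *There is $c=c(K,L,\epsilon)>0$ such that, simultaneously for all $M\le\exp(c\sqrt d)$,*
$$\mathrm{Err}(Q(t_M))\ge\frac{(1+e^{-a/10})^{-2L}}{3K}\ge\frac{4^{-L}}{3K}.$$
2. *Let $M(K-1)/d\to\gamma>1$ and $0<\theta<e^{-\gamma}(\sqrt\gamma-1)^2$. If $L\ge C(\gamma,\theta)K\log(1/\epsilon)$, then $\mathrm{Err}(Q(t_M))\le\epsilon_0(\epsilon/\epsilon_0)^\theta$.*
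3. *If $M(K-1)/d\to\gamma<1$, then $\mathrm{Err}(Q(t_M))\ge\epsilon_0-o(1)$ at every depth.*

At a fixed depth, more accurate training does not help: the first bound in part 1 tends to $1/(3K)$ as $\epsilon\to0$. Reaching worst-case error $\eta$ from polynomially many domains requires $L\ge\log_4(1/(3K\eta))$. By part 2, depth $O(K\log(1/\eta))$ suffices, with a number of domains arbitrarily close to the limit in part 3.

The shallow model fails because early domains receive larger updates than later ones. Once random domains arrive nearly solved, training almost stops, and the imbalance remains. Joint training removes this imbalance.

**Theorem 5.6.** *Let $M(K-1)/d\to\gamma>1$. Run gradient flow from zero on $\frac1M\sum_m\mathcal L_{U_m}$ until this average equals $\epsilon$, and call the result $Q$. With high probability,*
$$c\,\epsilon^{\theta(\gamma)}\le\mathrm{Err}(Q)\le C\,\epsilon^{\theta(\gamma)},\qquad\theta(\gamma)=\max\Big\{0,\;1-\frac{\sqrt{8\gamma}}{1+\gamma}\Big\},$$
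*where $c$ and $C$ depend only on $K$ and $L$. The exponent is positive exactly when $\gamma>3+2\sqrt2$.*

*If $0<\theta<1-\frac{\sqrt{4\gamma}}{1+\gamma}$ and $L\ge C(\gamma,\theta)K\log(1/\epsilon)$, then also $\mathrm{Err}(Q)\le\epsilon_0(\epsilon/\epsilon_0)^\theta$ with high probability.*

The table shows the number of random domains beyond which the worst-case error vanishes with $\epsilon$.

| | Fixed depth | Depth of order $K\log(1/\epsilon)$ |
|---|---|---|
| Joint training | $(3+2\sqrt2)\,d/(K-1)$ | at most $d/(K-1)$ |
| Sequential fine-tuning | more than $\exp(c\sqrt d)$ | $d/(K-1)$ |

## 6 Conclusion

Depth changes how softmax attention responds to distribution shift. A deep model learns a preconditioner that essentially only grows, so training on one domain harms no other. A shallow model can forget catastrophically, and sequential fine-tuning on polynomially many random domains does not make it robust.

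**Limitations:** We use population gradient flow, fixed value matrices, noiseless labels and queries drawn from the prompt. For non-isotropic domains, the argument relies on the whitened task prior. The exponents in Theorem 5.1 are not optimized and do not match Theorem 5.4. For unconstrained matrices, the sufficient depth grows exponentially in $M$ or $D$, and we do not know whether this is necessary. We report no experiments.

## A Supporting Lemmas

**Notations.** On tuples $E=(E_1,\dots,E_L)$ we use the norm $\|E\|^2=\frac1L\sum_\ell\|E_\ell\|_F^2$. In Lemmas A.2 and A.3 and in Appendix B, gradients and Hessians refer to the corresponding inner product. A single matrix is identified with a constant tuple.

Given a domain $X$ and a matrix $A\succeq0$, put $B=Z^\top AZ$, $Y_\ell=Z^\top E_\ell Z$, and
$$\psi(E)=\mathcal L_X\Big(\frac{A+E}L\Big),\qquad\varphi(E)=\frac1{2k}\|\Omega\|_F^2,\qquad\Omega=e^{-(B+Y_L)/L}\cdots e^{-(B+Y_1)/L}.$$
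Then $\varphi(0)=\Phi:=\Phi_X(A)\le\frac12$. By cyclicity of the trace, $\nabla\varphi(0)=-\frac1kZe^{-2B}Z^\top$. We write $\mathcal H=\nabla^2\varphi(0)$. Note that $\|Z\|^2\le\operatorname{tr}\Sigma\le1$.

**Lemma A.1.** *Suppose $\|G_\ell\|\le\theta_\ell$ with $\theta_\ell\ge\frac12$, and $\sum_\ell\|G'_\ell-G_\ell\|_F\le\beta$. Then $\|\prod_\ell G'_\ell-\prod_\ell G_\ell\|_F\le(e^{2\beta}-1)\prod_\ell\theta_\ell$.*

*Proof.* Expanding the first product bounds the difference by $\prod_\ell(\theta_\ell+\|G_\ell'-G_\ell\|_F)-\prod_\ell\theta_\ell$. ∎

The next lemma compares the softmax model with the product of exponentials.

**Lemma A.2.** *Let $R\ge1$, $\|A\|_F\le3R$ and $L\ge CR^2$. Put $\omega=\Phi$ if $X$ is simplicial, and $\omega=1$ otherwise. Then $\|\mathcal H\|\le C\Phi$, and for $\|E\|\le1$,*
$$|\psi(E)-\Phi|\le C\big(\|E\|\,\Phi+\omega R^2/L\big),$$
$$\|\nabla\psi(E)-\nabla\varphi(0)-\mathcal HE\|\le C\big(\|E\|^2\,\Phi+\omega R^2/L\big).$$

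*Proof.* Choose an orthonormal basis $H\in\mathbb R^{N\times(N-1)}$ of $\mathbf 1^\perp$ such that $XH/\sqrt N=\tilde Z:=[Z\;\;0]$. This is possible because $XHH^\top X^\top/N=\Sigma$. Put $\tau_\ell=H^\top T_\ell H$ and $b=\mathbf 1^\top T_LH/\sqrt N$. Let $I_*$ consist of the first $r$ columns of $I_{N-1}$. Since $T_\ell=T_\ell HH^\top$ and $Z^\top w\sim\mathcal N(0,I/k)$,
$$2k\,\psi(E)=\|\tau_L\cdots\tau_1I_*\|_F^2+\|b\,\tau_{L-1}\cdots\tau_1I_*\|_F^2. \tag{4}$$

We extend $\psi$ and $\varphi$ to complex $E$ with $\|E\|\le2$, reading each squared norm $\|G\|_F^2$ in their formulas as $\operatorname{tr}G^\top G$. The matrices $Q_\ell=(A+E_\ell)/L$ satisfy $\sum_\ell\|Q_\ell\|_F^2\le25R^2/L$. So all scores have modulus at most $1/10$, and both extensions are holomorphic. We claim that on this complex ball
$$|\varphi|\le C\Phi,\qquad|\psi-\varphi|\le C\omega R^2/L. \tag{5}$$

For the first bound, apply Lemma A.1 with $G_\ell=e^{-B/L}$ and $\beta=C$. It gives $\|\Omega-e^{-B}\|_F\le C\|e^{-B}\|$, so $\|\Omega\|_F^2\le Ck\Phi$.

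For the second bound, expand the softmax of $S=X^\top Q_\ell X$:
$$P(S)_{ij}=\frac1N\Big(1+S_{ij}-\frac1N\sum_{j'}S_{ij'}\Big)+O\Big(\frac{\|Q_\ell\|_F^2}{N}\Big).$$
It follows that
$$\big\|\tau_\ell-e^{-\tilde Z^\top Q_\ell\tilde Z}\big\|_F\le C\|Q_\ell\|_F^2,\qquad\|b\|^2\le C\|Q_L\|_F^2\le CR^2/L.$$
Let $\lambda\in[0,3R]$ be the least eigenvalue of $\tilde Z^\top A\tilde Z$. The exponential above has norm at most $\theta_\ell=\exp((\|E_\ell\|_F-\lambda)/L)$, and $\prod_\ell\theta_\ell\le e^{2-\lambda}$. By Lemma A.1,
$$\|\tau_L\cdots\tau_1-\operatorname{diag}(\Omega,I)\|_F\le Ce^{-\lambda}R^2/L,\qquad\|\tau_{L-1}\cdots\tau_1\|\le Ce^{-\lambda}.$$
Substituting in (4) gives $|\psi-\varphi|\le C(R^2/L)(\Phi+e^{-2\lambda}/k)$. The last factor is always at most $1$. If $X$ is simplicial, then $\tilde Z=Z$ and $e^{-2\lambda}\le2k\Phi$. This proves (5).

Now apply Cauchy's estimates at points with $\|E\|\le1$. They bound the first three derivatives of $\varphi$ by $C\Phi$, and the gradient of $\psi-\varphi$ by $C\omega R^2/L$. Taylor's theorem finishes the proof. ∎

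We next bound the negative curvature of $\varphi$. The proof expands a trace in Fourier modes on a circle, as in the Matsubara method of statistical physics.

**Lemma A.3.** *Rotate the columns of $Z$ so that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Then $\langle E,\mathcal HE\rangle=\sum_{i\le j}q_{ij}$, where $q_{ij}$ depends only on the $(i,j)$ and $(j,i)$ entries of $Y_1,\dots,Y_L$. We have $q_{ij}\ge0$ if $i=j$ or if all $E_\ell$ are symmetric. In general, for $i<j$,*
$$q_{ij}\ge-\frac{|e^{-2\lambda_i}-e^{-2\lambda_j}|}{k\sqrt{(\lambda_i-\lambda_j)^2+\pi^2}}\;n_{ij},\qquad n_{ij}=\frac1L\sum_\ell\big((Y_\ell)_{ij}^2+(Y_\ell)_{ji}^2\big).$$

*Proof.* View $(Y_\ell)$ as a step function $Y(s)$ on $[0,1]$. Extend it to the circle $\mathbb R/2\mathbb Z$ by $Y(2-s)=Y(s)^\top$. Then $\Omega^\top\Omega$ is the solution operator of $x'(s)=-(B+Y(s))x(s)$ over $[0,2]$.

Let $g_{ij}$ be the $2$-periodic function equal to $e^{-(2-u)\lambda_i-u\lambda_j}$ for $u\in[0,2)$. In the Dyson series of $\operatorname{tr}\Omega^\top\Omega$, the second-order term is
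$$\sum_{i,j}\iint_{0<s<s'<2}Y_{ij}(s')\,g_{ij}(s'-s)\,Y_{ji}(s)\,ds\,ds'.$$
Since $g_{ij}(2-u)=g_{ji}(u)$, integrating over the whole square doubles this sum. Hence
$$\langle E,\mathcal HE\rangle=\frac1{2k}\sum_{i,j}\iint_{[0,2]^2}Y_{ij}(s')\,g_{ij}(s'-s)\,Y_{ji}(s)\,ds\,ds'.$$
Let $q_{ij}$ collect the terms with index set $\{i,j\}$.

Convolution with $g_{ij}$ multiplies the $n$-th Fourier mode by
$$\frac{e^{-2\lambda_i}-e^{-2\lambda_j}}{\lambda_j-\lambda_i+\mathrm i\pi n},$$
read as $2e^{-2\lambda_i}$ when the denominator vanishes. These multipliers have nonnegative real parts. This proves $q_{ij}\ge0$ whenever $Y_{ij}=Y_{ji}$.

In general, $Y_{ij}$ and $Y_{ji}$ have the same mean on the circle, so the mode $n=0$ contributes a nonnegative amount. Both functions have squared $L^2$ norm $n_{ij}$. Applying Cauchy–Schwarz to the modes $n\ne0$ gives the stated bound. ∎

**Orthonormal domains.** For a tuple $S$ of $K\times K$ score matrices, put
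$$f(S)=\frac1{2K}\big\|(I-P(S_L))\cdots(I-P(S_1))\big\|_F^2 .$$
Then $\mathcal L_U(Q)=f(S)$ with $S_\ell=U^\top Q_\ell U$. Both $f$ and $\nabla f$ are globally Lipschitz, with constants depending on $K$ and $L$.

During a phase on $U$, the tuple $S$ follows the gradient flow of $f$. Let $\Psi(S)$ be its total displacement, so that the phase adds $U\Psi_\ell(S)U^\top$ to $Q_\ell$. Put $J=I-\mathbf 1\mathbf 1^\top/K$ and $\Lambda=\frac12\log(\epsilon_0/\epsilon)\in[\rho/6,\rho/2]$. Equation (1) reads
$$e^a=1+K(e^{\Lambda/L}-1),\qquad\text{so}\qquad a\ge\frac\Lambda L\ge\frac\rho{6L}. \tag{6}$$

**Lemma A.4.**

1. *If $S_\ell=s_\ell I$ up to multiples of $\mathbf 1\mathbf 1^\top$, then each $\partial f/\partial S_\ell$ is a negative multiple of $J$. If all $s_\ell$ equal some $s\le a$, then $\Psi_\ell(S)=(a-s)J$.*
2. *If all layers have the same symmetric score matrix $G$, then $f\ge\frac1{2K}\sum_i(1-P(G)_{ii})^{2L}$.*
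3. *Let all layers have scores $aG$, where $\lambda_-I\preceq G\preceq\lambda_+I$, and let $0<\theta<\lambda_-$. If $L\ge C(\theta,\lambda_-,\lambda_+)K\rho$, then $f\le\epsilon_0(\epsilon/\epsilon_0)^\theta$.*

*Proof.* (1) Here $I-P(S_\ell)=h(s_\ell)J$ with $h(s)=K/(e^s+K-1)$, so $f=\epsilon_0\prod_\ell h(s_\ell)^2$. The matrix $\partial f/\partial S_\ell$ commutes with all permutation matrices and is orthogonal to $\mathbf 1\mathbf 1^\top$. So it is a multiple of $J$, and its trace is $\partial f/\partial s_\ell<0$. Equal values of $s_\ell$ stay equal and increase until they reach $a$.

(2) The matrix $P=P(G)$ is diagonally similar to a symmetric matrix $P'$, which has the same diagonal. Hence
$$\|(I-P)^L\|_F^2\ge\operatorname{tr}(I-P)^{2L}=\operatorname{tr}(I-P')^{2L}\ge\sum_i(1-P_{ii})^{2L},$$
where the last step is Jensen's inequality.

(3) Let $\|S\|\le1$. The $j$-th entrywise power of $S$ has norm at most $\|S\|^j$. So the entrywise exponential of $S$ is $\mathbf 1\mathbf 1^\top+S+O(\|S\|^2)$ in operator norm, and its row sums are $K(1+O(\|S\|))$. Therefore
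$$T:=I-P(S)=J-P(S)J=J-SJ/K+O(\|S\|^2/K).$$
By (6), $a=(K\Lambda/L)(1+O(K\rho/L))$. Take $S=aG$ and use $f\le\epsilon_0\|T\|^2\|JTJ\|^{2(L-1)}$. This gives
$$\log(f/\epsilon_0)\le-2\Lambda\big(\lambda_--O(K\rho/L)\big),$$
with an implied constant depending on $\lambda_\pm$. For $L$ as stated, the right side is at most $-2\Lambda\theta$. ∎

## B Proofs of Theorem 5.1, Corollary 5.2 and Theorem 5.3

### B.1 Proof of Theorem 5.1

Put $\chi=1$ in the simplicial case and $\chi=1/\epsilon$ otherwise. Define $E_\ell(t)=LQ_\ell(t)-A(t)$. We use the notation of Appendix A for the matrix $A(t)$ and the domain being trained at time $t$. The dynamics are then
$$\dot E=-\nabla\psi(E)+\nabla\varphi(0),\qquad E(0)=0, \tag{7}$$
with the right side symmetrized in the symmetric model.

Let $\beta=C_3\chi\Gamma R^4/L$. We choose $C_3$ in Step 4, and take $C_1$ large compared with $C_3$. Consider any initial interval $[0,t^*]$ of training on which
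$$\|E\|\le\beta,\qquad\|A\|_F\le3R. \tag{8}$$
Since $A\succeq0$ by (2), Lemma A.2 applies on this interval. We show that both bounds in (8) improve.

**Step 1: the limiting loss is not small.** While training runs, $\psi(E)\ge\epsilon$. Lemma A.2 gives $\epsilon\le\Phi+C\beta\Phi+C\omega R^2/L$. For large $C_1$, we have $C\beta\le\frac14$ and $C\chi R^2/L\le\frac14$. In both cases for $\chi$, it follows that
$$\Phi\ge\epsilon/2,\qquad\omega\le2\chi\Phi. \tag{9}$$

**Step 2: the total amount of training is bounded.** Let $A^*$ be $\rho/\sigma$ times the orthogonal projection onto the span of the ranges of the training covariances. Then $\|A^*\|_F\le R$, and $Z^\top A^*Z\succeq\rho I$ in every phase. Let $\lambda_i$ be the eigenvalues of $B$. By convexity of $\lambda\mapsto e^{-2\lambda}$,
$$\frac d{dt}\|A-A^*\|_F^2\le\frac2k\sum_ie^{-2\lambda_i}(\lambda_i-\rho)\le\frac1k\sum_i\big(e^{-2\rho}-e^{-2\lambda_i}\big)\le\epsilon^2-2\Phi\le0.$$
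Hence $\|A\|_F\le2R$. Since $A$ has rank at most $D$, we get $\operatorname{tr}A\le2R\sqrt D$. On the other hand, (2) gives $\operatorname{tr}\dot A\ge2\sigma\Phi$. Therefore
$$\int_0^{t^*}\Phi\,dt\le\frac{\rho D}{\sigma^2}\le R^2. \tag{10}$$
Together with (9), this gives $t^*\le2R^2/\epsilon$.

**Step 3: the linearized flow expands by at most $\Gamma$.** We bound the solution operator of $\dot V=-\mathcal H(t)V$ between any two times in $[0,t^*]$.

*General case.* Since $\|\mathcal H\|\le C\Phi$, inequality (10) gives the bound $\exp(C\rho D/\sigma^2)=\epsilon^{-CD/\sigma^2}$.

*Symmetric model.* Here the equation is projected onto symmetric tuples. By Lemma A.3, $\langle V,\mathcal HV\rangle\ge0$ on such tuples. So $\|V\|$ does not increase.

*Isotropic domains.* Consider one phase, with $Z^\top Z=vI$. The eigenvectors of $B$ are constant during the phase, and $\dot\lambda_i=v^2e^{-2\lambda_i}/k$. Rotate $Z$ so that $B$ is diagonal, and let $z_i$ be its columns.

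For each pair $i\le j$, consider the tuples with entries in $\operatorname{span}\{z_iz_j^\top,z_jz_i^\top\}$. These subspaces are mutually orthogonal. By Lemma A.3 they are invariant under $\mathcal H(t)$, and $\mathcal H(t)$ vanishes on the complement of their sum. For $i=j$ the restriction is nonnegative.

For $i<j$, put $\Delta=|\lambda_i-\lambda_j|$. On this subspace $n_{ij}=v^2\|V\|^2$, so Lemma A.3 gives
$$\mathcal H\succeq-\frac{|\dot\Delta|}{\sqrt{\Delta^2+\pi^2}}\,I .$$
Smaller eigenvalues grow faster, and their order is preserved. So $\Delta$ decreases, and its total decrease is at most the increase of $\lambda_{\min}(B)$. By (9), $e^{-2\lambda_{\min}(B)}\ge2\Phi\ge\epsilon$, so that increase is at most $\rho/2$.

One phase therefore expands norms by at most
$$\exp\int_0^{\rho/2}\frac{du}{\sqrt{u^2+\pi^2}}\le1+\frac\rho\pi\le\rho,$$
where we used $\rho\ge2$. All phases together expand norms by at most $\rho^M$.

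**Step 4: closing the argument.** By (7), (9) and Lemma A.2,
$$\|\dot E+\mathcal HE\|\le C\big(\beta^2+\chi R^2/L\big)\Phi.$$
Duhamel's formula, Step 3 and (10) give, for an absolute constant $C_4$,
$$\|E(t)\|\le C_4\Gamma R^2\big(\beta^2+\chi R^2/L\big).$$
Take $C_3=4C_4$. The second term is then $\beta/4$. The first is at most $\beta/4$ once $L\ge16C_4^2\chi\Gamma^2R^6$.

Thus (8) improves to $\|E\|\le\beta/2$ and $\|A\|_F\le2R$. By continuity, (8) holds throughout training. The bound $t^*\le2R^2/\epsilon$ then shows that every phase terminates.

Finally, apply Lemma A.2 to an arbitrary test domain. It bounds the left side of (3) by $C(\beta\Phi_X+\omega R^2/L)$. This gives (3) and its simplicial version, and $\delta\le\frac14$ once $C_1$ is large. ∎

### B.2 Proof of Corollary 5.2

We first record the monotonicity used here and below. By (2), $\dot A\succeq0$. So for every domain, each ordered eigenvalue of $Z^\top A(t)Z$ is nondecreasing, and
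$$t\mapsto\Phi_X(A(t))\ \text{ is nonincreasing.} \tag{11}$$

Call phase $m$ *long* if $\Phi_{X_m}(A(t_{m-1}))>4\epsilon$. By (3), a phase that starts with loss above $6\epsilon$ is long, and every phase ends with $\Phi\le2\epsilon$. Within a phase,
$$-\dot\Phi=\|\nabla\Phi\|_F^2\le4\Phi^2.$$
So a long phase contributes at least $(\log2)/4>1/6$ to the integral in (10). There are thus at most $6\rho D/\sigma^2$ long phases, which proves part 1.

For i.i.d. domains, let $p_m$ be the probability that phase $m$ is long. The matrix $A(t_{m-1})$ is independent of $X_m$, so (11) shows that $p_m$ is nonincreasing. Hence $Mp_M\le\sum_mp_m\le6\rho D/\sigma^2$, which proves part 2. ∎

### B.3 Proof of Theorem 5.3

Apply (3) at both times and use (11):
$$\mathcal L_X(Q(t'))\le(1+\delta)\Phi_X(A(t))+\delta\epsilon\le\frac{1+\delta}{1-\delta}\big(\mathcal L_X(Q(t))+\delta\epsilon\big)+\delta\epsilon.$$
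The right side exceeds $\mathcal L_X(Q(t))$ by $\frac{2\delta}{1-\delta}(\mathcal L_X(Q(t))+\epsilon)$, and $\frac{2\delta}{1-\delta}\le3\delta$. The bound on $F_m$ follows from $\mathcal L_{X_m}(Q(t_m))\le\epsilon$. ∎

## C Proof of Theorem 5.4

Work in $(\mathbb R^{M+1}\otimes\mathbb R^{K-1})\oplus\mathbb Re_0$, and let $e_1,\dots,e_{M+1}$ be the standard basis of the first factor. Choose $h_1,\dots,h_K\in\mathbb R^{K-1}$ with Gram matrix $J$. Then $\sum_ih_i=0$ and $\sum_ih_ih_i^\top=I$.

The source features and the features of phase $m\ge2$ are, respectively,
$$v_i=e_1\otimes h_i+\frac{e_2\otimes h_1}{\sqrt{K-1}},\qquad u_i=z_m\otimes h_i+\frac{e_0}{\sqrt K}.$$
The unit vectors $z_m$ are chosen below. Both families are orthonormal.

By Lemma A.4(1), the first phase ends with $Q_\ell=a\,(q\otimes I)$ in every layer, where $q=e_1e_1^\top$. If phase $m$ starts from this form, its scores are $a(z_m^\top qz_m)J$. When $z_m^\top qz_m\le1$, the same lemma shows that the phase terminates, preserves the form, and performs the update
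$$q\leftarrow q+(1-z_m^\top qz_m)\,z_mz_m^\top .$$

Let $g=(e_1+2\sqrt{K-1}\,e_2)/\sqrt{4K-3}$. We keep the leading $2\times2$ block of $q$ equal to $e_1e_1^\top+\mu gg^\top$, starting from $\mu=0$. Given the current $\mu$, choose
$$z_m=\alpha g+\sqrt{1-\alpha^2}\,e_{m+1},\qquad\alpha^2=\frac1{2(1+\mu)}.$$
Since $qe_{m+1}=0$, we have $z_m^\top qz_m\le\alpha^2(1+\mu)=\frac12$. So $\mu$ increases by at least $\frac1{4(1+\mu)}$, and $(1+\mu)^2$ increases by at least $\frac12$.

After $M$ phases, the choice of $M$ and (6) give
$$1+\mu\ge\sqrt{M/2}\ge4K\big(1+\log(20L)/a\big).$$
All layers now have the same symmetric score matrix $G$ on the source domain. For $i\ne1$,
$$G_{i1}-G_{ii}=a\Big(\frac{q_{12}}{\sqrt{K-1}}-q_{11}\Big)=a\Big(\frac\mu{4K-3}-1\Big)\ge\log(20L).$$
Thus $P(G)_{ii}\le\frac1{20L}$ for these $K-1$ indices. By Lemma A.4(2), the source loss is at least $\epsilon_0(1-\frac1{20L})^{2L}\ge0.9\,\epsilon_0$. ∎

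## D Proofs of Theorems 5.5 and 5.6

In this appendix, constants may depend on $K$, $L$ and $\epsilon$, but not on $d$. Put
$$\kappa=\frac{K-1}d,\qquad\Pi_m=U_mJU_m^\top,\qquad W_M=\sum_{m\le M}(1-\kappa)^{m-1}\Pi_m .$$
The $\Pi_m$ are independent, uniformly random projections of rank $K-1$.

### D.1 Random Matrix Facts

**Lemma D.1.** *Fix $b,\xi>0$. If $G\in\mathbb R^{d\times d}$ is deterministic with $\|G\|_F\le b\sqrt d$, then a uniformly random orthonormal domain $U$ satisfies*
$$\mathbb P\Big(\Big\|U^\top GU-\frac{\operatorname{tr}G}dI\Big\|>\xi\Big)\le Ce^{-c\sqrt d},$$
*with $C$ and $c$ depending on $K,b,\xi$.*

*Proof.* Write $U=V(V^\top V)^{-1/2}$, where $V$ has i.i.d. $\mathcal N(0,1/d)$ entries. The Hanson–Wright inequality [18] states that a quadratic form in standard Gaussians with matrix $G'$ deviates from its mean by more than $u$ with probability at most
$$2\exp\big(-c\min\{u^2/\|G'\|_F^2,\ u/\|G'\|\}\big).$$
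Each entry of $V^\top GV$ and of $V^\top V$ is such a form, with $\|G'\|\le\|G'\|_F=O(d^{-1/2})$. The two matrices have means $\frac{\operatorname{tr}G}dI$ and $I$, and $|\operatorname{tr}G|/d\le b$. The claim follows. ∎

We also use two classical results. Let $x_i\sim\mathcal N(0,I/d)$ be independent, for $i\le n$, where $n/d\to\gamma$.

* **Marchenko–Pastur [17, 20].** Suppose that the weights $c_i\in[0,1]$ satisfy $\frac1d\sum_i\delta_{c_i}\to\nu$ weakly. Then the spectral distribution of $\sum_ic_ix_ix_i^\top$ converges in probability to a law $\mu$. Its transform $g(z)=\int\frac{d\mu(x)}{x-z}$ satisfies $z=-\frac1g+\int\frac{u\,d\nu(u)}{1+ug}$ for $\operatorname{Im}z>0$. For unit weights, the upper edge of the support is $(1+\sqrt\gamma)^2$.
* **Bai–Yin [3].** For unit weights, the largest eigenvalue tends to $(\sqrt\gamma+1)^2$. If $\gamma>1$, the smallest tends to $(\sqrt\gamma-1)^2$.

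Both results transfer to sums of $O(d)$ independent random projections of a fixed rank. Indeed, write each projection as $V(V^\top V)^{-1}V^\top$ with $V$ Gaussian. With high probability, all of them lie between $(1-o(1))VV^\top$ and $(1+o(1))VV^\top$.

**Lemma D.2.** *There is $p>0$ such that, with high probability, every $W_M$ with $MK>d-K$ has at least $pd$ eigenvalues at most $1/6$ and at least $pd$ eigenvalues at least $3/2$.*

*Proof.* For large $d$, every such $M$ is at least $M_1=\lfloor1/(3\kappa)\rfloor$. Hence
$$(e^{-1/3}-o(1))\sum_{m\le M_1}\Pi_m\preceq W_M\preceq W_\infty.$$
The limiting spectral law of the left side has upper edge $e^{-1/3}(1+3^{-1/2})^2>3/2$. This gives the large eigenvalues.

For the small eigenvalues, note that $W_{\lfloor\gamma/\kappa\rfloor}$ has a limiting law $\mu_\gamma$ whose transform satisfies
$$z=-\frac1g+\int_{e^{-\gamma}}^1\frac{du}{1+ug}.$$
The difference $W_\infty-W_{\lfloor\gamma/\kappa\rfloor}$ is positive semidefinite, with trace at most $2e^{-\gamma}d$ for large $d$. So the two spectral distributions are within $2e^{-\gamma}$ in the $1$-Wasserstein distance. Letting $\gamma\to\infty$, we see that $W_\infty$ has a limiting law $\mu_\infty$, whose transform satisfies
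$$zg=\log(1+g)-1.$$

Suppose that $\mu_\infty([0,1/6))=0$. Then $g$ extends continuously to $z=0.16$ with a positive value, and the equation holds there. But
$$\max_{g>0}\big(\log(1+g)-1-0.16\,g\big)=\log6.25-1.84<0.$$
This contradiction shows that $\mu_\infty([0,1/6))>0$. ∎

### D.2 Dynamics of Sequential Fine-tuning

**Lemma D.3.**

1. *For fixed $\gamma_0$, with high probability the first $\lfloor\gamma_0/\kappa\rfloor$ phases terminate, and $\|Q_\ell(t_M)-aW_M\|=o(1)$ uniformly over $\ell$ and $M\le\gamma_0/\kappa$.*
2. *For each $\zeta>0$ there is $c>0$ such that, with high probability, for all $M\le\exp(c\sqrt d)$, phase $M$ terminates and $\max_\ell\|Q_\ell(t_M)-aW_M\|_*\le\zeta d$.*

*Proof.* **Step 1: a single phase.** There are $\beta_0>0$ and $C_*\ge1$ such that the following hold for all $\beta\le\beta_0$.

* (P1) If $s\in[0,a]$ and $\max_\ell\|S_\ell-sI\|\le\beta$, then the phase terminates and $\|\Psi_\ell(S)-(a-s)J\|\le C_*\beta$.
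* (P2) If $\max_\ell\|S_\ell-aI\|\le\beta_0$, then $\|\Psi_\ell(S)\|_*\le2\operatorname{tr}\Psi_{\ell'}(S)$ for all $\ell,\ell'$.
* (P3) If $\|S_\ell-s_\ell I\|\le\beta$ and $a+C_*\beta\le s_\ell\le a+\beta_0$ for all $\ell$, then $\Psi(S)=0$.

To see (P1), note that by Lemma A.4(1) the flow from $sI$ crosses $\{f=\epsilon\}$ transversally. So the signed crossing time is smooth near the compact segment $\{sI:0\le s\le a\}$. The duration of the phase is its positive part, and hence $\Psi$ is Lipschitz there.

For (P2), all $L$ partial gradients at $aI$ equal the same negative multiple of $J$, and $\|J\|_*=\operatorname{tr}J$. By continuity, the velocities near $aI$ satisfy the required inequality. The trajectory stays within $O(\beta_0)$ of $aI$, so we may integrate.

Property (P3) holds because $f(aI)=\epsilon$, each $\partial f/\partial s_\ell$ is negative, and $f$ is Lipschitz.

Now put $s_\ell^m=\operatorname{tr}Q_\ell(t_m)/d$, and fix a small $\xi>0$. Call phase $m$ *regular* if
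$$\|U_m^\top Q_\ell(t_{m-1})U_m-s_\ell^{m-1}I\|\le\xi\quad\text{for all }\ell.$$
In Steps 2 and 3 we assume that all phases so far are regular.

**Step 2: phases $m\le m_0:=\lfloor\gamma_0/\kappa\rfloor$.** Put $a_m=a(1-(1-\kappa)^m)$, so that $a_m=a_{m-1}+\kappa(a-a_{m-1})$. Let $\beta_m=\xi+\max_\ell|s_\ell^m-a_m|$ for $m\ge1$; before the first phase, this quantity equals $\xi$.

Apply (P1) with $s=a_{m-1}$ and take traces. Since $K/d\le2\kappa$, each phase multiplies the quantity by at most $1+2\kappa C_*$. So $\beta_m\le\xi':=\xi e^{2C_*\gamma_0}$, provided that $\xi$ is small enough that $\xi'\le\beta_0$.

By (P1) again, $Q_\ell(t_m)-aW_m=\sum_{j\le m}U_jG_jU_j^\top$ with $\|G_j\|\le C_*\xi'$. Therefore
$$\|Q_\ell(t_m)-aW_m\|\le C_*\xi'\Big\|\sum_{j\le m_0}U_jU_j^\top\Big\|,\qquad\sum_{j\le m}\|G_j\|_*\le2\gamma_0C_*\xi'd. \tag{12}$$

**Step 3: phases $m>m_0$.** This step is needed only for part 2. Fix $0<\nu\le\beta_0/(2C_*+5)$. Choose $\gamma_0$ with $4ae^{-\gamma_0}\le\nu$, and then $\xi$ with $(1+2\gamma_0C_*)\xi'\le\nu/2$. For large $d$, Step 2 gives $|s_\ell^{m_0}-a|\le\nu$.

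Put $x_\ell=s_\ell^m-s_\ell^{m_0}$. We prove by induction on $m$ that
$$0\le x_\ell\le2x_{\ell'},\qquad x_\ell\le(2C_*+3)\nu\qquad\text{for all }\ell,\ell'.$$
If these bounds hold before a regular phase, its scores are within $\beta_0$ of $aI$. So (P2) preserves the first two inequalities.

If the phase changes $Q$ at all, then (P3) with $\beta=\nu$ shows that some $x_\ell$ was below $(C_*+1)\nu$. Then all $x_\ell$ were below $2(C_*+1)\nu$. By (P1) the phase adds only $O(1/d)\le\nu$, which completes the induction.

By (P2), the nuclear norms of all updates to $Q_\ell$ after phase $m_0$ sum to at most $2x_\ell d\le C\nu d$. Also $a\|W_m-W_{m_0}\|_*\le ad(1-\kappa)^{m_0}\le\nu d$. Combining these bounds with (12),
$$\|Q_\ell(t_m)-aW_m\|_*\le C\nu d, \tag{13}$$
where $C$ does not depend on $\nu$.

**Step 4: all phases are regular.** As long as the phases are regular, the scores and updates are bounded, and the nuclear norms of the updates sum to $O(d)$. Each phase changes $\|Q_\ell\|_F^2$ by
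$$2\langle S_\ell,\Psi_\ell\rangle+\|\Psi_\ell\|_F^2\le C\|\Psi_\ell\|_*.$$
Hence $\|Q_\ell\|_F=O(\sqrt d)$.

The domain $U_m$ is independent of the past. By Lemma D.1, phase $m$ is the first irregular phase with probability at most $Ce^{-c'\sqrt d}$. A union bound covers all $m\le\exp(c'\sqrt d/2)$.

Part 2 now follows from (13) by taking $\nu$ small. Part 1 follows from (12), because $\|\sum_{j\le m_0}U_jU_j^\top\|$ is bounded with high probability and $\xi$ is arbitrarily small. ∎

### D.3 Proof of Theorem 5.5

We use an elementary identity. Let $W$ be symmetric, and let $x_-,x_+$ be orthonormal with $x_-^\top Wx_+=0$. Put $\lambda_\pm=x_\pm^\top Wx_\pm$ and
$$u_1=\cos\tfrac\pi8\,x_-+\sin\tfrac\pi8\,x_+,\qquad u_2=-\sin\tfrac\pi8\,x_-+\cos\tfrac\pi8\,x_+ .$$
Then $u_1,u_2$ are orthonormal, and
$$u_1^\top Wu_1-u_1^\top Wu_2=\frac{\lambda_++\lambda_-}2-\frac{\lambda_+-\lambda_-}{\sqrt2}. \tag{14}$$

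**Part 1.** If $MK\le d-K$, some orthonormal domain is orthogonal to all training features. Its scores vanish, so its loss is $\epsilon_0\ge1/(3K)$.

Otherwise, apply Lemma D.2 and Lemma D.3(2). Choose $x_+$ uniformly on the unit sphere of the spectral subspace of $W_M$ for eigenvalues at least $3/2$. Choose $x_-,u_3,\dots,u_K$ as a uniformly random orthonormal family in the spectral subspace for eigenvalues at most $1/6$.

Let $x,x'$ be any two of these vectors, possibly equal. For any matrix $G$, the singular value decomposition and Cauchy–Schwarz give
$$\mathbb E|x^\top Gx'|\le\frac{\|G\|_*}{pd}.$$
Apply this to $G=Q_\ell(t_M)-aW_M$, and sum over pairs and layers. For some choice of the vectors, the domain $U=[u_1,\dots,u_K]$ then satisfies
$$\max_\ell\|U^\top Q_\ell(t_M)U-a\,U^\top W_MU\|\le LK^2\zeta/p.$$

Since $\lambda_-\le1/6$ and $\lambda_+\ge3/2$, the right side of (14) is less than $-1/10$. For the scores $aU^\top W_MU$, this gives $1-P_{11}\ge(1+e^{-a/10})^{-1}$. By Lemma A.4(2), their loss is at least $(1+e^{-a/10})^{-2L}/(2K)$. Since $f$ is Lipschitz, a sufficiently small $\zeta$ gives the claim.

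**Part 2.** All weights in $W_M$ lie between $e^{-\gamma}-o(1)$ and $1$. By Bai–Yin, the spectrum of $W_M$ lies within $o(1)$ of $[e^{-\gamma}(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$. The same holds for $U^\top W_MU$, for every orthonormal domain $U$.

Apply Lemma A.4(3) with an exponent strictly between $\theta$ and $e^{-\gamma}(\sqrt\gamma-1)^2$. By Lemma D.3(1), replacing $aW_M$ by the trained matrices changes the loss by $o(1)$, uniformly in $U$. The slack in the exponent absorbs this change.

**Part 3.** For large $d$, the kernel of $W_M$ contains an orthonormal domain. By Lemma D.3(1), its scores are $o(1)$. So its loss is at least $\epsilon_0-o(1)$. ∎

### D.4 Proof of Theorem 5.6

After rescaling time, the flow has the form
$$Q_\ell=\sum_mU_m\Xi_{m,\ell}U_m^\top,\qquad\dot\Xi_{m,\ell}=-\frac{\partial f}{\partial S_\ell}(S_m),\qquad\Xi_{m,\ell}(0)=0,$$
where $S_m$ is the tuple with entries $S_{m,\ell}=U_m^\top Q_\ell U_m$.

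By Lemma A.4(1), when all layers have scores $sI$, we have $-\partial f/\partial S_\ell=\phi(s)J$ for a smooth positive function $\phi$. Let $b$ solve $\dot b=\phi((1+\gamma)b)$ with $b(0)=0$. Put
$$e(t)=\max_{m,\ell}\|\Xi_{m,\ell}(t)-b(t)J\|.$$

With high probability, $\|\sum_mU_mU_m^\top\|=O(1)$. Apply Lemma D.1 to the matrix $\sum_{j\ne m}\Pi_j$, which is independent of $U_m$, and take a union bound. This gives
$$\max_m\Big\|U_m^\top\Big(\sum_{j\ne m}\Pi_j\Big)U_m-\gamma I\Big\|=o(1).$$
On bounded time intervals we therefore have $S_{m,\ell}=b(J+\gamma I)+O(e)+o(1)$, uniformly in $m$ and $\ell$.

The matrix $b(J+\gamma I)$ equals $(1+\gamma)bI$ up to a multiple of $\mathbf 1\mathbf 1^\top$. Since $\nabla f$ is Lipschitz, Grönwall's inequality gives $e=o(1)$ on bounded intervals.

The limiting average loss decreases strictly, and equals $\epsilon$ when $(1+\gamma)b=a$. So the stopping time converges, and the trained matrices satisfy
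$$\max_\ell\|Q_\ell-aW\|=o(1),\qquad W=\frac1{1+\gamma}\sum_m\Pi_m.$$
By Bai–Yin, the extreme eigenvalues of $W$ tend to $\lambda_\pm=1\pm\frac{2\sqrt\gamma}{1+\gamma}$.

Put $\theta_0=1-\frac{\sqrt{8\gamma}}{1+\gamma}$. For any orthonormal $u,u'$,
$$u^\top W(u-u')\ge1-\sqrt2\,\|W-I\|=\theta_0-o(1).$$
So on every orthonormal domain, each off-diagonal attention weight is at most $e^{-a\theta(\gamma)}+o(1)$. It follows that $\mathrm{Err}(Q)\le C(K,L)\,e^{-2La\theta(\gamma)}$.

For the lower bound, apply (14) to extreme eigenvectors of $W$, and complete $u_1,u_2$ to an orthonormal domain $U$. The right side of (14) is $\theta_0+o(1)$. For the scores $aU^\top WU$, this gives
$$1-P_{11}\ge\frac1{1+e^{a\theta_0}}-o(1)\ge\tfrac12e^{-a\theta(\gamma)}-o(1).$$
Lemma A.4(2) then gives $\mathrm{Err}(Q)\ge c(K,L)\,e^{-2La\theta(\gamma)}$.

By (1), the ratio $\epsilon/e^{-2La}$ lies between $\epsilon_0$ and $\epsilon_0K^{2L}$. This proves the two-sided bound. For $\gamma>1$, the inequality $\theta_0>0$ is equivalent to $\gamma^2-6\gamma+1>0$, that is, to $\gamma>3+2\sqrt2$.

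The last statement follows from Lemma A.4(3), applied with an exponent strictly between $\theta$ and $\lambda_-$, as in Part 2 of Section D.3. ∎
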